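\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry,natbib,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}[section]
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\title{Optimal estimation of the baseline in homogeneous pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
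Homogeneous pursuit describes a network by a $\beta$-model in which all but $s$ of the $n$ nodes share a baseline parameter $\beta_0$. We ask how accurately $\beta_0$ can be estimated when the heterogeneous nodes are unknown and their effects are arbitrary, and what is lost by letting these effects take either sign. We determine the minimax rate up to constants, for dense and arbitrarily sparse networks and for every $s$ up to a small constant fraction of $n$. We do the same for the Sparse $\beta$-Model, whose effects are nonnegative. In both models, consistent estimation is possible if and only if the expected number of edges between baseline nodes is of larger order than $s/\log(es)$. This covers networks of bounded mean degree with a positive fraction of heterogeneous nodes, where the likelihood fit selected by the criterion GIC$^*$ can be inconsistent. When $s\ge n^{1/2+\delta}$, allowing both signs costs a factor of order $\log n$ in dense networks and only a constant factor in very sparse ones. The optimal estimators fit Chebyshev moments of the degrees. The lower bounds rest on an inequality that compares a whole exchangeable graph with one row of its adjacency matrix.
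\end{abstract}

\section{Introduction}

Network data record which pairs of units interact, and their analysis usually begins with a decision about what an ordinary unit looks like. A node is prominent or marginal only in comparison with a background level of connectivity. That level is rarely known. It must be estimated from the same network in which the unusual nodes are hidden.

In the Erd\H{o}s--R\'enyi model \citep{er,gilbert} the background is the whole model, and the edge density estimates it. The $\beta$-model \citep{cds} goes to the other extreme. It gives each node its own parameter and joins pairs independently with probability
\begin{equation}\label{eq:beta}
p_{ij}=\frac{e^{\beta_i+\beta_j}}{1+e^{\beta_i+\beta_j}} .
\end{equation}
Minimax rates for an individual $\beta_i$ in sparse networks are studied by \citet{feng}.

Two models lie between these extremes. The Sparse $\beta$-Model (S$\beta$M) of \citet{ckl} lets at most $s$ nodes rise above a common baseline $\beta_0$. Homogeneous Pursuit (HP), introduced by \citet{scw}, lets at most $s$ nodes depart from $\beta_0$ in either direction, and chooses $s$ by an information criterion called GIC$^*$. In both models $\beta_0$ is the value of almost every coordinate of the parameter, and all node effects are measured from it. Existing results leave its estimation unsettled, for two reasons.

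\begin{enumerate}
\item The likelihood theory obtains the parametric rate by way of the support. \citet{ckl} prove this rate for the baseline when the support is known. The error bounds of \citet{scw} apply once the support has been found, which they ensure by a signal strength condition. In a related testing problem, \citet{mms} take the baseline as known. Yet the nodes that bias the baseline are those that are too weak to be found.

\item The robust theory needs no signal condition, but it ignores the model. HP is a special case of an Erd\H{o}s--R\'enyi graph with a fraction $\epsilon=s/n$ of corrupted nodes. For mean degree $v\gtrsim1$, \citet{cdht}, improving on \citet{ajksz}, estimate the edge probability of such a graph with relative error
\[
\sqrt{\log n/(nv)}+\epsilon\sqrt{\log(1/\epsilon)/v}+\epsilon\log(1/\epsilon)/v .
\]
To our knowledge this is the best available guarantee for $\beta_0$ without a signal condition. Under general corruptions no method beats $\epsilon/\sqrt v+\epsilon/v$ \citep[Theorem~1.5]{ajksz}, so none is consistent when $nv=O(s)$.
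\end{enumerate}

The closest sharp results concern independent Gaussian observations of which $s$ have shifted means. Following \citet{caijin}, \citet{kg} found the minimax rate for the null mean by Fourier methods. \citet{cdrv} treated one-sided shifts with Chebyshev polynomials, and \citet{dikl} studied other location families. We borrow from this work the idea of testing the data against bounded functions that oscillate rapidly. Its theorems do not transfer to networks. Degrees are discrete and dependent, and the heterogeneous nodes change the degree distribution of every baseline node.

This paper makes the following contributions.

\begin{enumerate}
\item We find the minimax rate for $\beta_0$ in HP and in the S$\beta$M, up to constant factors. For large mean degree the rates have the Gaussian form. In sparse networks a further term appears. It shows that order $s/\log s$ baseline edges mark the threshold for consistency, so the baseline can be learned from fewer edges than there are heterogeneous nodes.
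\item We give explicit estimators that attain these rates without knowing the density. A version that does not know $s$ either is consistent whenever any estimator is. We also show that a fit selected by GIC$^*$ does not have this property.
\item We prove a general bound on the total variation distance between two exchangeable random graphs in terms of the information in a single row.
\end{enumerate}

We use the method of unbiased polynomial estimators and moment-matching priors \citep{lns,cailow,wuyang}. It is responsible for a similar logarithmic gain in estimating the unseen \citep{vv,wuyang}. Chebyshev polynomials were used for binomial mixtures by \citet{vkvk}.

Section~\ref{sec:method} gives the model and the algorithms, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. The proofs are in the appendices.

\section{Model and Methodology}\label{sec:method}

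\subsection{Model setting}

We observe the adjacency matrix $A$ of a simple undirected graph on $\{1,\dots,n\}$ drawn from \eqref{eq:beta}, with degrees $d_i$. The parameter sets of HP and of the S$\beta$M are
\[
\Theta(s,\beta_0)=\{\bb\in\mathbb R^n:\|\bb-\beta_0\mathbf 1\|_0\le s\},\qquad
\Theta_+(s,\beta_0)=\{\bb\in\Theta(s,\beta_0):\min_i\beta_i\ge\beta_0\}.
\]
Let $\cA=\{i:\beta_i\ne\beta_0\}$. Nothing is assumed about the size of the effects in $\cA$. Put
\[
p_0=\frac{e^{2\beta_0}}{1+e^{2\beta_0}},\qquad v=ne^{2\beta_0},\qquad m=nv,\qquad
\Lambda=\log(es),\qquad L=\log\Big(e+\frac{s^2}{n}\Big).
\]
When $\beta_0\le1$, the graph on the baseline nodes has mean degree of order $v$, and its expected number of edges is of order $m$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

\subsection{Algorithm with fixed polynomial degree}

The procedure has three stages. The first removes nodes with extreme effects, using edges that are then discarded. It leaves a set $U$ of $N+1\ge n/4$ nodes, which may still contain most of the weak heterogeneous nodes of its half of the network. Let $Y_i$ be the degree of $i$ inside $U$. Let $E_U$ and $\hat p_U$ be the number and the density of edges inside $U$.

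The second stage estimates $a$, the common value of $\E(Y_i\mid U)/N$ over the baseline nodes of $U$. For a polynomial $F(p)=\sum_rf_rp^r$ of degree at most $N$, define
\[
\widetilde F(y)=\sum_r f_r\binom yr\Big/\binom Nr .
\]
This is unbiased for $F(p)$ when $y$ is Binomial$(N,p)$. Let $T_j(\cos\theta)=\cos j\theta$ be the Chebyshev polynomials, and put
\begin{equation}\label{eq:M}
F_{j,q}(p)=T_j(1+q-p),\qquad M_j(q)=\frac1{N+1}\sum_{i\in U}\widetilde F_{j,q}(Y_i).
\end{equation}
Since $|F_{j,0}|\le1$ on $[0,1]$, the heterogeneous nodes move the mean of $M_j(0)$ by $O(s/n)$, while its sensitivity to $a$ grows with $j$. For one-sided effects boundedness is needed only to the right of $a$. The shift $q$ then lets us place the steepest part of the polynomial at $a$.

The third stage is needed because $a$ counts edges to heterogeneous nodes, and may be much larger than $p_0$. Their contribution cancels to high accuracy in $a^2/\hat p_U$. We therefore convert an estimate $\hat a$ into the estimate
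\[
B(\hat a)=\tfrac12\logit(\hat a^2/\hat p_U)
\]
of $\beta_0$. If any step is undefined, the final estimate is set to $0$.

\begin{algorithm}[ht]
\caption{Chebyshev fit with fixed degree}\label{alg:1}
\begin{algorithmic}[1]
\Require Adjacency matrix $A$; a degree $k$ (two-sided fit) or a level $l$ (one-sided fit).
\State Let $V_1=\{1,\dots,\lfloor n/2\rfloor\}$. Sort the other nodes by $d_i'=\sum_{j\in V_1}A_{ij}$, breaking ties by label. Delete the first and the last $\lfloor n/8\rfloor$ of them, and call the rest $U$.
\State \textbf{Two-sided fit.} Return a minimizer $\hat a_k$ of $\sum_{j=1}^k\{M_j(0)-T_j(1-p)\}^2$ over $p\in[0,1]$.
\State \textbf{One-sided fit.} Set $q_0=0$. For $i=0,\dots,l$, let $t_i$ minimize $|M_{2^i}(q_i)-T_{2^i}(1-t)|$ over $t\in[0,4^{-i}]$, and set $q_{i+1}=\max\{0,\,q_i+t_i-4^{-i}/8\}$. Return $\hat a_l^+=q_l+t_l$.
\end{algorithmic}
\end{algorithm}

Every optimization in Algorithm~\ref{alg:1} is over one real variable.

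\subsection{Algorithm with tuned polynomial degree}

A high degree reduces the bias and inflates the variance. The best degree depends on $a$, so Algorithm~\ref{alg:2} starts with a pilot fit. In it, $c_*$ is a small absolute constant fixed in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Chebyshev fit with tuned degree}\label{alg:2}
\begin{algorithmic}[1]
\Require Adjacency matrix $A$; the bound $s$ (not used in step 1).
\State With $\tilde k=\lceil\{c_*N\log(2+E_U)\}^{1/2}\rceil$, set $\tilde\beta_0=B(\hat a_{\tilde k})$.
\State Set $\hat u=\min\{\Lambda,\ (L^3/(N\hat a_{\tilde k}))^{1/2}\}$.
\State With $\hat k=\lceil\{c_*N(L+\hat u)\}^{1/2}\rceil$, set $\hat\beta_0=B(\hat a_{\hat k})$.
\State With $\hat l=\max\{l:4^l\le c_*N\hat u\}$, set $\hat\beta_0^+=B(\hat a^+_{\hat l})$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}\label{sec:theory}

\begin{condition}\label{cond}
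$1\le s\le c_0n$ for a sufficiently small absolute constant $c_0$, and $\beta_0\le1$.
\end{condition}

For HP the bound on $\beta_0$ is only a normalization. Complementing the graph replaces $\bb$ by $-\bb$, and one can do so whenever the edge density exceeds $1/2$.

\subsection{Main results}

With $u_*=\min\{\Lambda,\sqrt{L^3/v}\}$, define
\begin{equation}\label{eq:rates}
R_+=\frac1{\sqrt m}+\frac{s}{m\,u_*},\qquad
R=R_++\frac{s}{n\sqrt{v(L+u_*)}},\qquad
\rho=\frac{s}{m\log(es)} .
\end{equation}
We show in \eqref{eq:rho} that $R$ and $R_+$ tend to zero exactly when $\rho$ does.

\begin{theorem}\label{thm:upper}
Along any sequence of parameters that satisfies Condition~\ref{cond} and $\rho\to0$:
\begin{enumerate}
\item[(i)] if $\bb\in\Theta(s,\beta_0)$, then $\hat\beta_0-\beta_0=O_p(R)$;
\item[(ii)] if $\bb\in\Theta_+(s,\beta_0)$, then $\hat\beta_0^+-\beta_0=O_p(R_+)$;
\item[(iii)] if $\bb\in\Theta(s,\beta_0)$, then $\tilde\beta_0-\beta_0=O_p(R+m^{-2/5})$.
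\end{enumerate}
\end{theorem}

The sequence is arbitrary, so these bounds are uniform. The first two cannot be improved, even if $\beta_0$ is known in advance to within one unit.

\begin{theorem}\label{thm:lower}
Let $1\le s\le c_0n$ and $b\le0$, and evaluate \eqref{eq:rates} at $\beta_0=b$. Every estimator $\check\beta_0$ satisfies
\[
\sup_{\beta_0\in[b,b+1]}\ \sup_{\bb\in\Theta(s,\beta_0)}
P_{\bb}\big(|\check\beta_0-\beta_0|\ge c\min\{R,1\}\big)\ge\frac14 .
\]
The same holds with $\Theta_+$ and $R_+$ in place of $\Theta$ and $R$.
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequence of the two-sided or one-sided classes in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(i)] A uniformly consistent estimator of $\beta_0$ exists if and only if $m\log(es)/s\to\infty$. In that case $\tilde\beta_0$, which uses neither $s$ nor $b$, is uniformly consistent.
\item[(ii)] If $m\to\infty$, the parametric rate $m^{-1/2}$ is attainable if and only if $s=O(\min\{\sqrt n,\sqrt m\log m\})$.
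\item[(iii)] If $s\ge n^{1/2+\delta}$ for a fixed $\delta>0$ and $\rho\to0$, the minimax rates are those of Table~\ref{tab}, with constants depending on $\delta$.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Minimax rates for $\beta_0$ when $s\ge n^{1/2+\delta}$, with $\epsilon=s/n$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Baseline mean degree & HP & S$\beta$M & Ratio\\
\midrule
$v\ge\log n$ & $\epsilon/\sqrt{v\log n}$ & $\epsilon/\sqrt{v\log^3 n}$ & $\log n$\\
$1/\log n\le v\le\log n$ & $\epsilon/\sqrt{v\log n}$ & $\epsilon/(v\log n)$ & $\sqrt{v\log n}$\\
$v\le1/\log n$ & $\epsilon/(v\log n)$ & $\epsilon/(v\log n)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

For $v\ge L$, the rates $R$ and $R_+$ are those of \citet{kg} and \citet{cdrv} with noise variance $1/v$. The term $s/(m\log(es))$ has no counterpart in those results. It matters at densities that are used in simulations. In setting (iii) of \citet{scw}, $\beta_0=-\frac23\log n$, so $m=n^{2/3}$. At this baseline and $s\asymp\sqrt n$, the minimax rate is $n^{-1/6}/\log n$, whereas the Gaussian formula would give the parametric rate $n^{-1/3}$.

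All the rates in Table~\ref{tab} are of smaller order than the lower bound of \citet{ajksz} for general corruptions. For $v\asymp1$ and $s=\lfloor c_0n\rfloor$ that bound is a constant, while $R\asymp(\log n)^{-1/2}$ and $R_+\asymp(\log n)^{-1}$.

The proof of Theorem~\ref{thm:lower} draws the node parameters independently from a prior. The rows of $A$ are then dependent, so divergences do not add over rows. The next lemma replaces this additivity. Let $y_0,y_1,\dots$ be i.i.d.\ with law $\pi_t=(1-t)\pi_0+t\pi_1$, and join $i$ and $j$ independently with probability $f(y_i,y_j)$, where $f$ is any symmetric measurable kernel. Let $P_t$ be the law of the graph on $\{1,\dots,n\}$. For $0<t<1$ put $\phi=d(\pi_1-\pi_0)/d\pi_t$ and
\[
J_M(t)=\E\Big(\E\big[\phi(y_0)\,\big|\,(y_j,A_{0j})_{1\le j\le M}\big]\Big)^2 .
\]
This is the Fisher information about $t$ in one row whose $M$ column parameters are given.

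\begin{lemma}\label{lem:tensor}
$\TV(P_0,P_1)\le\int_0^1\sqrt{6n\,J_{2n}(t)}\,dt$.
\end{lemma}

\subsection{The baseline selected by GIC$^*$}

Let $\ell_n$ be the negative log-likelihood. \citet{scw} score a fit $\check\bb$ with active set $\check\cA$ by
\[
\mathrm{GIC}^*=2\ell_n(\check\bb)+|\check\cA|\log\tbinom n2\log\log n .
\]
With $\check\cI=\check\cA^c$ and fitted probabilities $\check p_{ij}$, their baseline solves the likelihood equation
\begin{equation}\label{eq:lik}
|\check\cI|(|\check\cI|-1)\frac{e^{2\check\beta_0}}{1+e^{2\check\beta_0}}
=\sum_{i\in\check\cI}d_i-\sum_{i\in\check\cA}d_i+\sum_{i,j\in\check\cA,\ i\ne j}\check p_{ij}.
\end{equation}

\begin{proposition}\label{prop}
Assume Condition~\ref{cond}, $m\to\infty$ and $m=O(s)$. Let $s$ nodes have $\beta_i=\log(e^{\beta_0}+s^{-1/2})$. Take any fit that satisfies \eqref{eq:lik} and whose $\mathrm{GIC}^*$ is at most that of the Erd\H{o}s--R\'enyi fit. Then
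\[
\check\beta_0-\beta_0\ge\log\big(1+\sqrt{s/m}\big)-o_p(1).
\]
\end{proposition}

Such a fit is thus inconsistent throughout the range $s/\log s\ll m\lesssim s$, in which Algorithm~\ref{alg:2} is consistent. This does not conflict with the selection theorem of \citet{scw}, whose conditions exclude these parameters.

\section{Conclusion and Discussion}\label{sec:disc}

We have determined how well the baseline of homogeneous pursuit can be estimated. The heterogeneous nodes need not be identified, because their degrees follow the model and so cannot imitate a shift of the baseline too closely. Dropping the sign constraint of the S$\beta$M changes neither the threshold for consistency nor the range of the parametric rate. It can cost a logarithmic factor in the rate between these two regimes.

The results concern rates. The constants $c_0$ and $c_*$ are not optimized, and we make no claim about performance in small networks. We do not treat $s$ close to $n/2$, where the Gaussian problem has further regimes \citep{kg}. Finally, the sharp rates use the bound $s$. Without it, Theorem~\ref{thm:upper}(iii) gives the optimal two-sided rate when $R\gtrsim m^{-2/5}$, and we leave full adaptation open.

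\appendix
\section{Proofs of main results}

Write $x_i=e^{\beta_i}$, $x_0=e^{\beta_0}$ and $\epsilon=s/n$. Note that $1\le L\le2\Lambda$ and $1/m\le\rho$. Also $s\Lambda\lesssim nL$, as one sees by separating the cases $s\le n^{2/3}$ and $s>n^{2/3}$. Hence $s^2/(nmL)\lesssim\rho$. Since $s/(mu_*)=\max\{\rho,\,s/\sqrt{nmL^3}\}$, we get
\begin{equation}\label{eq:rho}
\rho\le R_+\le R\lesssim\rho+\sqrt\rho .
\end{equation}
The inequality $(e+y^2)^{1/4}\lesssim1+y\log^{-3/2}(e+y^2)$ at $y=s/\sqrt n$ gives
\begin{equation}\label{eq:L}
e^{L/4}/\sqrt m\lesssim R_+ .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

All statements hold far enough along the sequence. As $\rho\to0$, we have $m\to\infty$ and $n\ge\sqrt m/e\to\infty$. From $s\le m\Lambda\le2m\sqrt s$ we get $s\le4m^2$. Therefore $\Lambda\lesssim\log m$ and $s\lesssim m\log m$. We use four lemmas, proved in Appendix~\ref{app:lemmas}.

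\begin{lemma}\label{lem:screen}
Let $\eta=C(\sqrt{\log m/n}+\log m/\sqrt m)$ with $C$ large. With probability tending to one, $|x_i-x_0|\le\eta$ for all $i\in U$.
\end{lemma}

The set $U$ is independent of the edges that avoid $V_1$. We condition on a value of $U$ with the property in Lemma~\ref{lem:screen}, and all bounds below are uniform in that value. We have $\eta^2\lesssim m^{-1/2}\log m$. Inside $U$, $p_{ij}\asymp x_ix_j$ and $1-p_{ij}\asymp1$. Put
\[
\mu=Na\gtrsim v,\qquad \cE_j(q)=M_j(q)-T_j(1+q-a).
\]

\begin{lemma}\label{lem:convert}
$a^2/\hat p_U=p_0\{1+O_p(R_+)\}$.
\end{lemma}

\begin{lemma}\label{lem:error}
Let $0\le j\le k$, $u=k^2/N=O(\log m)$ and $w=(\mu u^2)^{1/3}$. There is an absolute constant $C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] $|\E\cE_j(0)|\le9\epsilon$ and
\[
\sd\cE_j(0)\lesssim n^{-1}\sqrt{su}\,e^{C_1u}+n^{-1/2}\min\{\sqrt u\,e^{C_1u},\,w^{3/2}e^{C_1w}\}.
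\]
\item[(b)] If $\bb\in\Theta_+(s,\beta_0)$, $w=O(\log m)$ and $0\le q\le a$, then $|\E\cE_j(q)|\le9\epsilon$ and
\[
\sd\cE_j(q)\lesssim n^{-1}\sqrt{su}\,e^{C_1u}+n^{-1/2}w^{3/2}e^{C_1w}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sep}
For $k\ge100$, $p,p'\in[0,1]$ and $\Delta_\pm=|\sqrt p\pm\sqrt{p'}|$,
\[
\Big(\frac1k\sum_{j=1}^k\{T_j(1-p)-T_j(1-p')\}^2\Big)^{1/2}\gtrsim\min\{1,k\Delta_-\}\min\{1,k\Delta_+\}.
\]
\end{lemma}

Since $p_0$ is bounded away from $1$, Lemma~\ref{lem:convert} reduces the theorem to the same bounds for the relative error in $a$.

\paragraph{Step 1: a fixed degree.}
Let $\cD_k^2=k^{-1}\sum_{j=1}^k\cE_j(0)^2$. For $(p,p')=(\hat a_k,a)$, the left side in Lemma~\ref{lem:sep} is at most $2\cD_k$. If $\cD_k$ is below a small absolute constant, it follows that $k\Delta_-<1$, so $\Delta_+\le2\sqrt a+1/k$. Then $|\hat a_k-a|=\Delta_-\Delta_+\lesssim\cD_k(k^{-2}+\sqrt a/k)$, that is,
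\begin{equation}\label{eq:invert}
|\hat a_k/a-1|\lesssim\cD_k\{(\mu u)^{-1}+(\mu u)^{-1/2}\}.
\end{equation}

Let $C_2=C_1+1$, and suppose that $1\lesssim u\lesssim\log m$ and $e^{C_2u}=o(\sqrt n)$. Let $\sigma$ be the bound on the standard deviation in Lemma~\ref{lem:error}(a). Then $\sigma=o(1)$ and $\cD_k\le9\epsilon+O_p(\sigma)$. Moreover $\cD_{k'}^2\le3\cD_k^2$ for $k/3\le k'\le k$. For small $c_0$, \eqref{eq:invert} therefore applies to all such $k'$ with probability tending to one.

By checking the cases $w\le u$ and $w>u$, the minimum in Lemma~\ref{lem:error}(a) is at most a constant times
\[
\min\{\sqrt u,w^{3/2}\}e^{C_2\min(u,w)}=\sqrt u\,\min\{1,\sqrt{\mu u}\}\,e^{C_2\min(u,w)} .
\]
Using $n\mu\gtrsim m$, we conclude that
\begin{equation}\label{eq:fixed}
\max_{k/3\le k'\le k}\Big|\frac{\hat a_{k'}}a-1\Big|
=O_p\Big(\frac{s+\sqrt s\,e^{C_2u}}n\Big\{\frac1{\mu u}+\frac1{\sqrt{\mu u}}\Big\}+\frac{e^{C_2\min(u,w)}}{\sqrt m}\Big).
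\end{equation}

\paragraph{Step 2: proof of (iii).}
We have $m\lesssim\E E_U\le(\sqrt m+s\eta)^2\lesssim m^2$ and $\Var E_U\le\E E_U$. So $\frac12\log m\le\log(2+E_U)\le3\log m$ with probability tending to one. Then $\tilde k\in[k/3,k]$ for $k=\lceil(3c_*N\log m)^{1/2}\rceil$. For this $k$ and small $c_*$, we have $u\asymp\log m$ and $e^{C_2u}\le m^{1/10}=o(\sqrt n)$.

In \eqref{eq:fixed} use $\sqrt s\,e^{C_2u}\le s+m^{1/5}$. The terms with $s$ are $O(R)$, because $\mu u\gtrsim v(L+u_*)$. The other terms are at most of order
\[
m^{1/5}\{m^{-1}+(nm)^{-1/2}\}+m^{-2/5}\lesssim m^{-2/5}.
\]
This proves (iii). It also shows that $\hat u/u_\mu\to1$ in probability, where $u_\mu=\min\{\Lambda,\sqrt{L^3/\mu}\}$. Since $\mu\gtrsim v$,
\begin{equation}\label{eq:mono}
\mu u_\mu=\min\{\mu\Lambda,\sqrt{\mu L^3}\}\gtrsim vu_* .
\end{equation}

\paragraph{Step 3: proof of (i).}
With probability tending to one, $\hat k\in[k/3,k]$ for $k=\lceil\{2c_*N(L+u_\mu)\}^{1/2}\rceil$. For this $k$, $u\le3c_*(L+u_\mu)\le9c_*\Lambda$. If $u_\mu\le L$ then $u\le6c_*L$, and otherwise $w\le(6c_*)^{2/3}L$. So for small $c_*$,
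\[
e^{C_2u}\le(es)^{1/4},\qquad e^{C_2\min(u,w)}\le e^{L/4}.
\]
Now \eqref{eq:fixed}, \eqref{eq:mono} and \eqref{eq:L} give $\hat a_{\hat k}/a-1=O_p(R)$.

\paragraph{Step 4: proof of (ii).}
Let $l^*=\max\{l:4^l\le2c_*Nu_\mu\}$. It tends to infinity because $\mu\le N$, and $\hat l\in\{l^*-1,l^*\}$ with probability tending to one. For $l\le l^*$, let $\sigma_l$ be the bound on the standard deviation in Lemma~\ref{lem:error}(b) at $k=2^l$. Define
\[
Z_l=\sup\big\{|\cE_k(q)-\E\cE_k(q)|:\ \max(0,a-4^{-l})\le q\le a\big\}.
\]
The identity $T_k'=k\sum_{i=0}^{k-1}T_{|k-1-2i|}$ shows that $k^{-2}\cE_k'(q)$ is an average of the $\cE_j(q)$ with $j<k$. Bounding the supremum by the value at $q=a$ plus the integral of the absolute derivative gives $\E Z_l\lesssim\sigma_l$. As $\sigma_{l+1}\ge2\sigma_l$, we get $\sum_{l\le l^*}Z_l=O_p(\sigma_{l^*})$.

At level $l^*$ we have $u\le2c_*\Lambda$ and $w\le(2c_*)^{2/3}L$. For small $c_*$ this gives
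\[
\sigma_{l^*}\lesssim s^{3/4}/n+u_\mu\sqrt{\mu/n}\;e^{L/4}=o(1).
\]
Hence, for small $c_0$, with probability tending to one $9\epsilon+Z_l\le1/16$ for all $l\le l^*$.

On this event we show by induction that $0\le a-q_l\le4^{-l}$. This is true for $l=0$. Suppose it holds at $l$, and let $k=2^l$. If $1-\cos\theta\le k^{-2}$ with $\theta\in[0,\pi/2]$, then $k\theta\le\pi/2$, and
\[
T_k'(\cos\theta)=k\sin k\theta/\sin\theta\ge2k^2/\pi .
\]
So $t\mapsto T_k(1-t)$ decreases on $[0,4^{-l}]$ at rate at least $k^2/2$. It follows that
\[
|q_l+t_l-a|\le2\cdot4^{-l}|\cE_k(q_l)|\le2\cdot4^{-l}(9\epsilon+Z_l)\le4^{-l}/8,
\]
and so $0\le a-q_{l+1}\le4^{-l-1}$.

Take $l=\hat l$ in the last display and divide by $a$. Since $4^{\hat l}a\asymp\mu u_\mu$, \eqref{eq:mono} and \eqref{eq:L} give
\[
\hat a^+_{\hat l}/a-1=O_p\Big(\frac{\epsilon}{\mu u_\mu}+\frac{e^{L/4}}{\sqrt{n\mu}}\Big)=O_p(R_+).
\]
This completes the proof. \qed

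\subsection{Proof of Theorem~\ref{thm:lower}}

Here $x_0=e^b\le1$, so $v\le n$. We need a pair of priors.

\begin{lemma}\label{lem:prior}
Let $K\ge1$ be an integer and $D>0$. Put
\begin{align*}
I&=[1,1+D], & g&=D/K^2 &&\text{(one-sided case)},\\
I&=[1-\tfrac12\min(1,D),\,1+D], & g&=D/K^2+\sqrt{D\min(1,D)}/K &&\text{(two-sided case)}.
\end{align*}
Let $0<\tau\le\min\{1/2,1/g\}$ and $h=\tau g/12$. There are probability measures $\pi_0,\pi_1$ on $I$ with the same first $K$ moments and mean at most $5$, such that $\pi_0\{1\}$ and $\pi_1\{1+h\}$ are at least $1-3\tau/2$. In the one-sided case $\pi_1$ is supported on $[1+h,1+D]$.
\end{lemma}

\paragraph{Step 1: reductions.}
Two Erd\H{o}s--R\'enyi graphs with baselines $b$ and $b+\delta$, $\delta\le1$, have Kullback--Leibler divergence at most $e^2m\delta^2$. With $\delta=\min\{1,m^{-1/2}\}/10$, Le Cam's two-point argument proves the theorem with $m^{-1/2}$ in place of the rate. We may thus assume $m\ge1$, and it remains to treat the other terms.

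We may also assume $\rho\le1$. Otherwise replace $s$ by the largest $s'$ with $s'\le m\log(es')$. This shrinks the class and gives $1/2\le\rho\le1$, so the new $R_+$ is at least $1/2$. In particular, $m\ge s/\Lambda\gtrsim\Lambda^2$.

\paragraph{Step 2: the priors.}
For a small absolute constant $c_1$, consider two choices:
\[
\text{(A)}\quad K=\lceil L\rceil,\ \ D=c_1\sqrt{K/v};\qquad\qquad
\text{(B)}\quad K=\lceil\Lambda\rceil,\ \ D=c_1K/v .
\]
We use (B) if $u_*=\Lambda$ and $v\le c_1\lceil\Lambda\rceil$, so that $D\ge1$. Otherwise we use (A), and then $u_*\asymp\sqrt{L^3/v}$. In either case direct substitution gives
\[
D/K^2\asymp\frac1{vu_*},\qquad \sqrt{D\min(1,D)}/K\asymp\frac1{\sqrt{v(L+u_*)}} .
\]
Apply Lemma~\ref{lem:prior} with $\tau=\min\{\epsilon,1/g\}/100$. Then $h\le1$, and $h\asymp\min\{1,\epsilon g\}$ has the required order.

Under hypothesis $\iota\in\{0,1\}$, let $x_i=x_0y_i$ with $y_i$ i.i.d.\ from $\pi_\iota$. By Markov's inequality, $\bb$ lies in the relevant class with probability at least $0.98$, with baseline $b+\iota\log(1+h)$. If $\TV(P_0,P_1)\le0.14$, then every estimator errs by at least $\frac12\log(1+h)$ at some point of the class, with probability at least $0.43-0.02>1/4$. It remains to bound $\TV(P_0,P_1)$.

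\paragraph{Step 3: one row.}
Take at most $2n$ independent column parameters $y_j\in I$, each with mean at most $5$. Put $o_j=x_0^2y_j$ and $W=\sum_jo_j$. Since $e^z\le1+2z$ on $[0,1]$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda W}\le e^{20\lambda v}\qquad\text{whenever }0\le\lambda x_0^2(1+D)\le1 .
\end{equation}
Given the columns, a row with parameter $x_0y$ has probability vector
\[
Q_y(\xi)=\prod_j\frac{(yo_j)^{\xi_j}}{1+yo_j},\qquad \xi_j\in\{0,1\}.
\]
The quantity $D(1+D)x_0^2$ is $O(c_1)$. Indeed, it is at most $c_1\sqrt{K/n}+c_1^2K/n$ in (A), and at most $2c_1^2K^2/m$ in (B). So $5Do_j\le1/2$, and $y\mapsto Q_y$ is analytic on the complex disc $|y-1|\le4D$.

Let $\nu=\pi_1-\pi_0$. The integral $\int(y-1)^r\,d\nu$ vanishes for $r\le K$, and its modulus is always at most $h^r+3\tau D^r\le4\tau D^r$ for $r\ge1$. Cauchy's estimate for the Taylor coefficients of $Q_y$ gives, in any norm,
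\begin{equation}\label{eq:row}
\Big\|\int Q_y\,d\nu(y)\Big\|\le2\tau\,4^{-K}\sup_{|y-1|\le4D}\|Q_y\| .
\end{equation}

\paragraph{Step 4: choice (A).}
Use the norm $\|G\|^2=\sum_\xi|G(\xi)|^2/Q_1(\xi)$. On the disc,
\[
\|Q_y\|^2=\prod_j\Big(1+\frac{|y-1|^2o_j}{|1+yo_j|^2}\Big)\le e^{64D^2W}.
\]
We have $D^2x_0^2(1+D)\le c_1^2(K/n+K^{3/2}/\sqrt{nm})\lesssim c_1^2$. So \eqref{eq:mgf} applies, and $\E e^{64D^2W}\le e^{1280c_1^2K}\le e^K$. Since $\int Q_y\,d\pi_t\ge(1-t)Q_1/2$, \eqref{eq:row} gives
\[
J_{2n}(t)=\E\sum_\xi\frac{(\int Q_y(\xi)\,d\nu)^2}{\int Q_y(\xi)\,d\pi_t}
\le\frac{8\tau^216^{-K}e^K}{1-t}\le\frac{8\tau^2e^{-L}}{1-t}.
\]
Now $n\epsilon^2e^{-L}\le1$. Lemma~\ref{lem:tensor} yields $\TV(P_0,P_1)\le2\sqrt{48}/100\le0.14$.

\paragraph{Step 5: choice (B).}
Use the $\ell_1$ norm. On the disc $|y|\le5D$, and so
\[
\|Q_y\|_1\le\prod_j\frac{1+|y|o_j}{1-|y|o_j}\le e^{15DW}.
\]
By \eqref{eq:mgf}, $\E e^{15DW}\le e^{300c_1K}\le e^{K/3}$. Change the priors of the nodes from $\pi_0$ to $\pi_1$ one at a time. Given the other parameters, each change affects only one row, which is independent of the other edges. By \eqref{eq:row},
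\[
\TV(P_0,P_1)\le n\tau4^{-K}e^{K/3}\le n\tau e^{-\Lambda}\le0.01 .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

The quantities \eqref{eq:rates} change by bounded factors as $\beta_0$ ranges over $[b,b+1]$. Part (i) follows from the two theorems and \eqref{eq:rho}.

For (ii), note that $\sqrt mR_+=1+\max\{s/(\sqrt m\Lambda),\,s/\sqrt{nL^3}\}$. This is bounded if and only if $s=O(\sqrt m\log m)$ and $s=O(\sqrt n)$. In that case $\sqrt m(R-R_+)\le s/\sqrt n$ is bounded too.

For (iii), substitute $L\asymp\Lambda\asymp\log n$ in \eqref{eq:rates}. \qed

\subsection{Proof of Proposition~\ref{prop}}

Here $\sum_ix_i=\sqrt m+\sqrt s=O(\sqrt s)$ and $\max_ix_i=O(s^{-1/2})$. Hence $p_{ij}=(1+o(1))x_ix_j$ uniformly, and $\max_i\E d_i=O(1)$. It follows that
\[
\sum_id_i=(\sqrt m+\sqrt s)^2(1+o_p(1)),\qquad \sum_id_i^2=O_p(s).
\]
The Erd\H{o}s--R\'enyi fit has $2\ell_n\le\log(en^2)\sum_id_i=O_p(s\log n)$. As $\ell_n\ge0$ for every fit, $|\check\cA|=O_p(s/\log\log n)=o_p(s)$. By the Cauchy--Schwarz inequality, $\sum_{i\in\check\cA}d_i=o_p(s)$. Now \eqref{eq:lik} gives
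\[
n^2e^{2\check\beta_0}\ge\sum_id_i-2\sum_{i\in\check\cA}d_i=(\sqrt m+\sqrt s)^2(1+o_p(1)).
\]
Divide by $m=n^2e^{2\beta_0}$ and take logarithms. \qed

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:tensor}}

Fix $t\in(0,1)$. The sequence $J_M=J_M(t)$ is nonnegative and nondecreasing. So some $n'\in\{n+1,\dots,2n\}$ satisfies $J_{n'-1}-J_{n'-2}\le J_{2n}/n$. Work with the graph on $\{1,\dots,n'\}$, and put
\[
\psi_i=\E[\phi(y_i)\mid(y_l,A_{il})_{l\ne i}],\qquad
\psi_i^{j}=\E[\phi(y_i)\mid(y_l,A_{il})_{l\ne i,j}].
\]
Given $(y_l)_{l\ne i}$, the edges that avoid $i$ are independent of $y_i$ and of row $i$. Hence $\psi_i=\E[\phi(y_i)\mid A,(y_l)_{l\ne i}]$. For any event $G$ determined by the graph on the first $n$ nodes,
\[
\frac{d}{dt}P_t(G)=\E\Big[\mathbf 1_G\sum_{i=1}^{n'}\phi(y_i)\Big]=\E\Big[\mathbf 1_G\sum_{i=1}^{n'}\psi_i\Big].
\]

Let $\mathcal F_j$ be generated by all parameters and edges that do not involve node $j$. It is independent of $y_j$, and $\E\phi(y_j)=0$. Thus $\psi_j$ and $\psi_j^i$ have conditional mean zero given $\mathcal F_j$, while $\psi_i^j$ is $\mathcal F_j$-measurable. For $i\ne j$ this gives $\E\psi_i^j\psi_j=\E\psi_i\psi_j^i=\E\psi_i^j\psi_j^i=0$. Therefore
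\[
\E\psi_i\psi_j=\E(\psi_i-\psi_i^j)(\psi_j-\psi_j^i)\le\E(\psi_i-\psi_i^j)^2=J_{n'-1}-J_{n'-2}.
\]
It follows that $\E(\sum_i\psi_i)^2\le2nJ_{2n}+4n^2J_{2n}/n=6nJ_{2n}$. Apply the Cauchy--Schwarz inequality and integrate over $t$. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

The variables $d_i'$, $i\notin V_1$, are independent. Those of baseline nodes have the law of a common variable $d_0'$. Let $t$ be the largest integer with $P(d_0'\ge t)\ge1/8$. The number of nodes with $d_i'>t$ is at most $n/16+s+o_p(n)$. So with probability tending to one, $d_i'\le t$ for all $i\in U$.

Suppose $x_i\ge x_0+\eta$. To bound $P(d_i'\le t)$ we may take $x_i=x_0+\eta$, by monotonicity. The likelihood ratio $\mathcal L$ of $(A_{ij})_{j\in V_1}$ against a baseline row is an increasing function of the row sum. Markov's inequality for $\mathcal L^{-1/2}$ and for $\mathcal L^{1/2}$ gives
\[
P(d_i'\le t)\,P(d_0'\ge t)\le\mathcal H^2,
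\]
where $\mathcal H$ is the Hellinger affinity of the two rows. Now $\mathcal H^2$ is a product over $j\in V_1$ of factors at most $1$. Each baseline $j$ contributes the factor
\[
1-\frac{x_0(\sqrt{x_i}-\sqrt{x_0})^2}{(1+x_0^2)(1+x_0x_i)}\le1-\frac{cx_0\eta^2}{x_0+\eta}.
\]
Since $nx_0=\sqrt m$, we get $P(d_i'\le t)\le8\exp(-c\min\{n\eta^2,\sqrt m\,\eta\})\le8m^{-3}$. Take a union bound over the $s\le4m^2$ heterogeneous nodes. Nodes with $x_i\le x_0-\eta$ are handled in the same way, using the lower quantile. \qed

\subsection{Proof of Lemma~\ref{lem:convert}}

Put $p_{0i}=x_0x_i/(1+x_0x_i)$ and $z_i=(x_i-x_0)/(1+x_0x_i)$. Then
\[
1+z_iz_j=\frac{(1+x_0^2)(1+x_ix_j)}{(1+x_0x_i)(1+x_0x_j)},
\qquad\text{so}\qquad
p_0\,p_{ij}=\frac{p_{0i}\,p_{0j}}{1+z_iz_j}.
\]
On $U$ we have $|z_i|\le\eta$, and $z_i=0$ for $i\notin\cA$. Let $\Sigma=\sum_{i\in U}p_{0i}=Na+p_0\gtrsim nx_0^2$, and let $\omega=\Sigma^{-1}\sum_{i\in\cA\cap U}p_{0i}\le1$. Summing the identity over $i\ne j$ in $U$,
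\[
N(N+1)\,p_0\,\E\hat p_U=\Sigma^2\Big\{1+O\big(\max_{i\in U}p_{0i}/\Sigma\big)+O(\eta^2\omega^2)\Big\}.
\]
Here $\Sigma^2=N(N+1)a^2\{1+O(1/n)\}$, and $\max_{i\in U}p_{0i}/\Sigma\lesssim1/n+\eta/\sqrt m\lesssim m^{-1/2}$.

If $v\le\log m$, then $\eta^2\lesssim m^{-1}\log^2m\lesssim m^{-1/2}$. If $v>\log m$, then $\eta^2\lesssim n^{-1}\log m\le x_0^2$, so $\omega\lesssim\epsilon$. In that case $\eta^2\omega^2\lesssim\epsilon^2n^{-1}\log n\lesssim\epsilon/\sqrt{vL^3}\le R_+$, because $v\lesssim n$ and $L\lesssim\log n$.

Thus $p_0\E\hat p_U=a^2\{1+O(R_+)\}$. Finally $\hat p_U/\E\hat p_U=1+O_p(m^{-1/2})$, since $\Var E_U\le\E E_U$ and $\E E_U\gtrsim m$. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

\paragraph{One degree.}
Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with means $p_l$. Let $Y=\sum_l\xi_l$ and $p=\E Y/N$, and define $\kappa$ by $\sum_l(p_l-p)^2=\kappa Np(1-p)$. Write $e_r$ for the elementary symmetric polynomials. We have $\binom Yr=e_r(\xi)$, and a symmetric multiaffine polynomial is determined by its values on the diagonal. Hence
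\[
\widetilde F(Y)=\sum_r\frac{F^{(r)}(p)}{r!}\,\frac{e_r(\xi_1-p,\dots,\xi_N-p)}{\binom Nr}.
\]
For complex $z$, since $\sum_l(p_l-p)=0$,
\[
\E\prod_l|1+z(\xi_l-p)|^2\le e^{|z|^2Np(1-p)},\qquad
\prod_l|1+z(p_l-p)|^2\le e^{|z|^2\kappa Np(1-p)} .
\]
Apply Parseval's identity on the circle where the exponent equals $r$. This gives
\[
\E e_r^2\le\{eNp(1-p)/r\}^r,\qquad (\E e_r)^2\le\{e\kappa Np(1-p)/r\}^r,
\]
where $e_r$ is evaluated at $(\xi_l-p)_l$. Also $\E e_1=0$ and $\binom Nr\ge(N/r)^r$. Therefore
\begin{equation}\label{eq:gamma}
\sd\widetilde F(Y)\le\sum_{r\ge1}\gamma_r,\qquad
|\E\widetilde F(Y)-F(p)|\le\sum_{r\ge2}\kappa^{r/2}\gamma_r,\qquad
\gamma_r=\frac{|F^{(r)}(p)|}{r!}\Big(\frac{erp}N\Big)^{r/2}.
\end{equation}

\paragraph{Derivatives of $T_j$.}
Let $1-t=\cos\theta_0\in[0,1]$, and let $z=\cos\theta$ be complex with $|z-(1-t)|\le\delta$. Then
\[
\delta\ge2\,\big|\sin\tfrac{\theta+\theta_0}2\sin\tfrac{\theta-\theta_0}2\big|\ge(\operatorname{Im}\theta)^2/2,
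\]
so $|\operatorname{Im}\theta|\le\sqrt{2\delta}$. We also have $|\operatorname{Im}\theta|\le2\delta/\sqrt t$. For $\delta>t/2$ this follows from the first bound, and for $\delta\le t/2$ it follows from $|\arccos'|\le2/\sqrt t$ on the disc. Now $|T_j(z)|\le e^{k|\operatorname{Im}\theta|}$. Cauchy's estimate with $\delta=r^2/k^2$ and with $\delta=r\sqrt t/k$ gives
\[
|T_j^{(r)}(1-t)|/r!\le e^{2r}\min\{(k/r)^{2r},\,(k/(r\sqrt t))^r\}.
\]
So for $F=F_{j,q}$ and $p\ge q$,
\begin{equation}\label{eq:two}
\gamma_r\le(Cu^2Np/r^3)^{r/2},\qquad\text{and}\qquad
\gamma_r\le(Cu/r)^{r/2}\ \text{ if }p\ge2q .
\end{equation}
We have $\sum_{r\ge1}(y/r)^{\alpha r}\lesssim y^\alpha e^{Cy}$ for $y>0$ and $\alpha\in\{1/2,3/2\}$. Combining this with \eqref{eq:gamma} and \eqref{eq:two} gives two bounds for $p\ge q$:
\begin{enumerate}
\item[(I)] If $p\le2a$, the standard deviation is $O(w^{3/2}e^{C_1w})$. The bias is $O(\kappa w^3)$ when $\kappa w^3$ is small.
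\item[(II)] If $p\ge2q$, the standard deviation is $O(\sqrt u\,e^{C_1u})$. The bias is $O(\kappa u)$ when $\kappa u$ is small.
\end{enumerate}

\paragraph{The size of $\kappa$.}
For the row of $i\in U$, with sums over $l\in U\setminus\{i\}$,
\[
\kappa_i\lesssim\frac{x_i^2\sum_l(x_l-x_0)^2}{x_i\sum_lx_l},\qquad \sum_lx_l\gtrsim nx_0 .
\]
If $x_i\le2x_0$, and in particular for baseline nodes, this is $O(\epsilon\eta^2)$. If $x_i>2x_0$, then $x_i\le2\eta$, and $(x_l-x_0)^2\le\eta(x_l+x_0)$ gives $\kappa_i=O(\eta^2)$. Since $\eta^2\log^3m\to0$, the biases in the cases used below are $o(\epsilon)$ for baseline nodes and $o(1)$ for the others.

\paragraph{Summing over the nodes.}
Let $\bar p_i=\E Y_i/N$. In (a) we have $q=0$, so (II) applies to every node, and the bound on the standard deviation in (I) applies to baseline nodes as well. In (b) we have $\bar p_i\ge a\ge q$ for all $i$, because expected degrees are increasing in $\beta_i$. We use (I) if $\bar p_i\le2a$. Otherwise $i\in\cA$ and we use (II).

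In both cases $|F_{j,q}(\bar p_i)|\le1$, and $|\cA\cap U|/(N+1)\le4\epsilon$. Hence $|\E\cE_j(q)|\le8\epsilon+o(\epsilon)$.

Finally, for any function $G$,
\[
\Var\sum_{i\in U}G(Y_i)\le2\sum_{i\in U}\Var G(Y_i).
\]
This is a case of the variance drop inequality \citep[see][]{mb}. In the Hoeffding decomposition with respect to the edges, each nonempty set of edges occurs in at most two of the terms $G(Y_i)$. The bounds on $\sd\cE_j(q)$ follow. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}

Write $1-p=\cos\theta$ and $1-p'=\cos\theta'$ with $\theta,\theta'\in[0,\pi/2]$, and put $\theta_\pm=|\theta\pm\theta'|/2$. Then $\theta_\pm\asymp\Delta_\pm$ and $\theta_-\le\theta_+\le\pi/2$. The $j$th summand equals
\[
4\sin^2j\theta_+\,\sin^2j\theta_-=1+\tfrac12\cos2j\theta+\tfrac12\cos2j\theta'-\cos2j\theta_+-\cos2j\theta_- .
\]

Suppose $k\theta_-\ge4$. Sum the right side over $|j|<k$ with the weights $1-|j|/k$. The Fej\'er kernel $\sum_{|j|<k}(1-|j|/k)\cos2j\alpha$ lies between $0$ and $1/(k\sin^2\alpha)$. So the weighted sum is at least $k-\pi^2/(2k\theta_-^2)\ge k/2$, which proves the claim.

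Suppose $k\theta_-<4$. Then $\sin j\theta_-\ge j\theta_-/2$ for $j\le k/4$. If $k\theta_+\le100$, keep the terms with $j\le k/100$, for which also $\sin j\theta_+\ge j\theta_+/2$. They show that the average is at least $ck^4\theta_-^2\theta_+^2$. If $k\theta_+>100$, keep the terms with $k/8<j\le k/4$. Over this range
\[
\sum_j\sin^2j\theta_+\ge\frac{k/8-1}2-\frac1{2\sin\theta_+}\ge\frac k{50},
\]
so the average is at least $ck^2\theta_-^2$. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}

Write $\|P\|_I=\max_I|P|$. For $P$ of degree at most $d$ on $I=[y_-,y_+]$, the inequalities of Markov and Bernstein \citep[Section~5.1]{be} state that
\[
|P'(y)|\le\|P\|_I\min\Big\{\frac{2d^2}{|I|},\ \frac d{\sqrt{(y-y_-)(y_+-y)}}\Big\}.
\]
Take $d=2K$, and note that $h\le\tau D/6$.

In the two-sided case, $|P'|\le12\|P\|_I/g$ on $[1,1+D/2]$. Hence
\begin{equation}\label{eq:func}
|P(1+h)-P(1)|\le\tau\|P\|_{I'}
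\end{equation}
with $I'=I$. In the one-sided case, let $I'=[1+h,1+D]$. Markov's inequality gives $h\|P'\|_I\le\frac23\tau\|P\|_I\le\frac13\|P\|_I$. So $\|P\|_I\le\frac32\|P\|_{I'}$, and \eqref{eq:func} holds again.

By the Hahn--Banach and Riesz theorems, the functional in \eqref{eq:func} is represented by a signed measure $\zeta_0-\zeta_1$ on $I'$ of total variation at most $\tau$, where $\zeta_0,\zeta_1$ are its positive and negative parts. Taking $P=1$ shows that they have the same mass, which is at most $\tau/2$. The measures $\delta_1+\zeta_0$ and $\delta_{1+h}+\zeta_1$ thus agree on polynomials of degree at most $2K$.

We reweight them to control the mean. Put $z=y-y_-$, $\lambda=1+|I|/K^2$ and
\[
H(y)=\frac{1-T_K(1-2z/|I|)/T_K(1+2\lambda/|I|)}{1+z/\lambda}.
\]
The numerator vanishes at $z=-\lambda$, so $H$ is a polynomial of degree $K-1$. By convexity, $T_K(1+2\lambda/|I|)\ge1+2K^2\lambda/|I|\ge3$. Hence $\frac23\le(1+z/\lambda)H\le\frac43$ on $I$, and in particular $H(1)\ge4/9$.

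Let $\pi_0$ and $\pi_1$ be the normalizations of $H\cdot(\delta_1+\zeta_0)$ and $H\cdot(\delta_{1+h}+\zeta_1)$. The two normalizing constants are equal and at least $4/9$, and the first $K$ moments agree. The mass that comes from $\zeta_0$ or $\zeta_1$ is at most $\frac94\cdot\frac43\cdot\frac\tau2=\frac32\tau$. Finally $(y-1)H\le zH\le\frac43\lambda$ and $\tau\lambda\le\tau+\frac32\tau g\le2$. So the common mean is at most $1+\frac32\tau\lambda\le5$. \qed

\end{document}
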